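# A Short Proof of the Regression-Adjustment Guarantee for Shapley Values and Probabilistic Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley values and other probabilistic values are widely used to explain machine learning models, and they usually have to be estimated from samples. The Regression MSR estimator of Witter, Liu, and Musco learns an approximation to the game and corrects it on held-out samples, rotating through $k$ folds. Their main theorem states that the estimator is unbiased and that, for $n$ players, $k^2n/(\epsilon\delta)$ samples control its error in terms of the worst learned function. Their proof builds a high-probability event for each fold and then combines the events. We give a simpler proof: after dividing each fold's squared error by the error of its own learned function, one application of Cauchy–Schwarz and one of Markov's inequality suffice. The simpler proof also gives a stronger result. It needs only $kn/(\epsilon\delta)$ samples, which we show is the right number for this estimator in the worst case, up to a constant.

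## 1 Introduction

Explaining a prediction often means dividing credit among features or training points. Probabilistic values do so by treating these as the players $[n]=\{1,\dots,n\}$ of a game $v:2^{[n]}\to\mathbb R$. Given nonnegative weights $p_0,\dots,p_{n-1}$ with $\sum_s\binom{n-1}{s}p_s=1$, player $i$ receives

$$\phi_i(v)=\sum_{S\subseteq[n]\setminus\{i\}}p_{|S|}\,[v(S\cup\{i\})-v(S)].$$

Shapley values have $p_s=\frac1n\binom{n-1}{s}^{-1}$, and Banzhaf values have $p_s=2^{1-n}$.

We treat all players at once. Put $p_{-1}=p_n=0$, and let $\mathbf a(S)\in\mathbb R^n$ have $i$th entry $p_{|S|-1}$ if $i\in S$ and $-p_{|S|}$ otherwise. Collecting the coefficient of each $v(S)$, and writing $\|\cdot\|$ for the Euclidean norm,

$$\boldsymbol\phi(v)=\sum_{S\subseteq[n]}v(S)\,\mathbf a(S),\qquad \|\mathbf a(S)\|^2=p_{|S|-1}^2|S|+p_{|S|}^2(n-|S|).\tag{1}$$

The goal is to estimate $\boldsymbol\phi=\boldsymbol\phi(v)$ from few evaluations of $v$.

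### 1.1 Analyzing Cross-Fit Estimators

Maximum Sample Reuse (MSR) estimates the sum in Equation (1) by sampling its terms [WJ23]. Regression MSR [WLM25] first learns a function $f$ whose probabilistic values can be computed exactly, and samples only the terms of $\boldsymbol\phi(v-f)$. It avoids bias by *cross-fitting*. The $m$ samples are split into $k$ folds, fold $\ell$ corrects a function trained on the other folds, and the $k$ estimates are averaged.

A single fold is an ordinary Monte Carlo estimator. Given its training data, its error $\mathbf e_\ell$ has mean zero and mean square at most $\frac kmR_\ell$, where $R_\ell$ is a weighted error of its learned function. The work lies in combining the folds. They are dependent, and each $R_\ell$ is random, being determined by the samples that the other folds hold out.

**One event per fold.** The proof in [WLM25] applies Markov's inequality conditionally in every fold, at level $\delta/k$. It then removes each conditioning, takes a union bound, and applies the triangle inequality on the intersection of the $k$ good events. Dividing the failure probability among the folds is also usual in causal inference [BFHZ21, CNS23]. Here it costs a factor of $k$ in the sample size.

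**Convexity.** In cross-validation, it is classical that averaging over folds cannot increase the mean squared error [BKL99]. For Regression MSR, this gives a bound in terms of the expectations $\mathbb E[R_\ell]$. That bound does not imply the theorem of [WLM25], which concerns the functions actually learned. If the learner occasionally fails badly, $\mathbb E[R_\ell]$ can be far larger than the typical value of $\max_\ell R_\ell$.

**Other guarantees.** Later work studies regression adjustment through first-order expansions of the mean squared error [LLZT26] and through exponential tail bounds for bounded games [LYL26]. The guarantee considered here is for a finite sample, and it assumes no bound on the game or the learned functions.

### 1.2 Our Contributions

We apply convexity to the *normalized* errors. The ratio $\|\mathbf e_\ell\|^2/R_\ell$ has expectation at most $k/m$, a number that does not depend on the training data. By Cauchy–Schwarz,

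$$\frac{\big\|\frac1k\sum_\ell\mathbf e_\ell\big\|^2}{\frac1k\sum_\ell R_\ell}\le\frac1k\sum_\ell\frac{\|\mathbf e_\ell\|^2}{R_\ell}.$$

So the left side also has expectation at most $k/m$, however the folds depend on one another, and Markov's inequality finishes the proof. There are no conditional tail bounds, no division of the failure probability, and no union bound. Appendix A gives the complete proof, including unbiasedness with and without replacement, and uses no result from earlier papers.

The argument lowers the sample size from $k^2n/(\epsilon\delta)$ to $kn/(\epsilon\delta)$. This is a factor of ten for the choice $k=10$ in [WLM25]. A separate example shows that only a constant factor remains to be gained.

The single-fold mean and variance calculation is standard and is, in vector form, the one in [WLM25]. Conditioning on a training subsample to obtain unbiasedness without replacement was used earlier in survey sampling [SZ21]. Our contribution is the way the folds are combined, which can be seen as a normalized form of the convexity argument of [BKL99].

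## 2 Regression MSR and Its Guarantee

In this section, we recall the estimator of [WLM25] and state the guarantee. Algorithm 1 writes the correction as a weighted sum, so that one formula covers both sampling schemes. The learner may be any function of its training data. For a randomized learner, the results hold for every fixed seed. Subsets with $\mathbf a(S)=\mathbf 0$ contribute nothing and are left out of all sums.

> **Algorithm 1: Cross-fit Regression MSR [WLM25]**
>
> **Input:** game $v$, probabilistic weights $\mathbf p$, sampling scheme, number of folds $k\ge2$.
>
> 1. Draw the samples. For each $\ell\in[k]$, form the held-out part $\mathcal S^{(\ell)}$, and let $\mathcal T^{(\ell)}$ be the remaining samples.
> 2. For each $\ell$, learn $f^{(\ell)}$ from $\mathcal T^{(\ell)}$. Write $\mathbf g_\ell(S)=[v(S)-f^{(\ell)}(S)]\,\mathbf a(S)$.
> 3. For each $\ell$, set $\tilde{\boldsymbol\phi}^{(\ell)}=\boldsymbol\phi(f^{(\ell)})+\sum_S w_\ell(S)\,\mathbf g_\ell(S)$, with $w_\ell$ as below.
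>
> **Output:** $\tilde{\boldsymbol\phi}=\frac1k\sum_\ell\tilde{\boldsymbol\phi}^{(\ell)}$.

**Sampling with replacement.** Let $m$ be a multiple of $k$. Each fold holds out its own $m/k$ of $m$ independent draws from a distribution $\mathcal D$. The weight $w_\ell(S)$ is the number of copies of $S$ in $\mathcal S^{(\ell)}$, divided by $\frac mk\mathcal D(S)$.

**Sampling without replacement.** For each size $s$, a prescribed number $m_s\ge1$ of distinct subsets is drawn uniformly and dealt to the folds in random order, as evenly as possible. If $m_s<\binom ns$, a fold that is dealt none holds out a uniformly chosen one of the $m_s$. Optionally, all of this is done with complementary pairs in place of single subsets.

For fold $\ell$, let $N_s$ count all subsets of size $s$ outside $\mathcal T^{(\ell)}$, and let $t_s$ count the held-out ones. Both are determined by $\mathcal T^{(\ell)}$, and $t_s\ge1$ whenever $N_s\ge1$. The weight $w_\ell(S)$ is $1$ on training subsets, $N_s/t_s$ on held-out subsets of size $s$, and $0$ elsewhere.[^1]

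[^1]: For Shapley values with linear models, [WLM25] leaves $\emptyset$ and $[n]$ out of the correction and constrains $f^{(\ell)}([n])-f^{(\ell)}(\emptyset)=v([n])-v(\emptyset)$. Since $\mathbf a([n])=-\mathbf a(\emptyset)$, the constraint gives $\mathbf g_\ell(\emptyset)+\mathbf g_\ell([n])=\mathbf 0$. We may therefore treat both as training subsets of weight $1$ without changing the estimate.

The guarantee is stated in terms of the weighted errors of the learned functions,

$$R_\ell=\sum_S[v(S)-f^{(\ell)}(S)]^2\,\frac{\|\mathbf a(S)\|^2}{\mathcal D(S)},\qquad \bar R=\frac1k\sum_\ell R_\ell,\qquad R_{\max}=\max_\ell R_\ell .$$

**Theorem 1 (Regression-Adjustment Guarantee).** *Let $k\ge2$, and suppose $\mathcal D(S)>0$ whenever $\mathbf a(S)\neq\mathbf 0$. Under either sampling scheme, $\mathbb E[\tilde{\boldsymbol\phi}]=\boldsymbol\phi$. Under sampling with replacement, if $\epsilon,\delta>0$ and $m\ge kn/(\epsilon\delta)$, then with probability at least $1-\delta$,*

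$$\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|^2\le\frac\epsilon n\,\bar R .$$

**Recovering the original statement.** Let $f_{\max}$ be a learned function attaining $R_{\max}$. By Equation (1),

$$\frac\epsilon n\bar R\le\frac\epsilon nR_{\max}=\epsilon\sum_S[v(S)-f_{\max}(S)]^2\,\frac{p_{|S|}^2\big(1-\frac{|S|}n\big)+p_{|S|-1}^2\frac{|S|}n}{\mathcal D(S)} .$$

The right side is the bound in Theorem 1 of [WLM25]. That theorem makes the same assumption on $\mathcal D$ and requires $m\ge k^2n/(\epsilon\delta)$, so it follows in full.

## 3 Worst-Case Instances

In this section, we ask whether a longer proof could do better. Independent folds would average out, which suggests that the remaining factor of $k$ might be removable. The next result, proved in Appendix B, rules this out even for a learner that exactly minimizes the training loss.

**Theorem 2 (Matching Lower Bound).** *Let $k\ge2$, $\epsilon>0$, $0<\delta\le2^{-8}$, and $n\ge2\log_2(k^2/\delta)$. Let $m<2^{-13}kn/(\epsilon\delta)$ be a positive multiple of $k$. For Banzhaf values, there are a game, a distribution $\mathcal D$ of full support, and a learner with zero training loss such that, under sampling with replacement,*

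$$\Pr\Big(\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|^2>\frac\epsilon nR_{\max}\Big)>\delta .$$

It is known that cross-validation can have variance of the same order as a single hold-out [NUW25], and parity rules give sharp examples [Pin26]. Our example is in the same spirit. To capture the dependence on $\delta$ as well, it uses the folklore hat-guessing strategy in which everyone assumes that the labels sum to zero modulo $q$, so that all guesses are right at the same time.

## Limitations and Broader Impacts

The proof in [WLM25] is already elementary, and our simplification lies mainly in the step that combines the folds. Like the original, Theorem 1 does not say how small the errors $R_\ell$ are. The learner in Theorem 2 is artificial and its sampling distribution depends on $m$, so particular learners and distributions may admit better bounds. We leave the estimator unchanged and see no new risks from analyzing it.

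## Appendix A: Proof of the Guarantee

*Proof of Theorem 1.* By Equation (1), the error of fold $\ell$ is

$$\mathbf e_\ell:=\tilde{\boldsymbol\phi}^{(\ell)}-\boldsymbol\phi=\sum_S[w_\ell(S)-1]\,\mathbf g_\ell(S).$$

Given $\mathcal T^{(\ell)}$, the function $\mathbf g_\ell$ is fixed and every weight has mean $1$. With replacement, this is because $S$ is held out $\frac mk\mathcal D(S)$ times on average. Without replacement, training subsets have weight $1$, and the other $N_s$ subsets of size $s$ play symmetric roles, so each is held out with probability $t_s/N_s$. Hence every $\mathbf e_\ell$ has mean zero, and so does their average $\tilde{\boldsymbol\phi}-\boldsymbol\phi$.

Now sample with replacement. Given $\mathcal T^{(\ell)}$, the error $\mathbf e_\ell$ is the centered average of $m/k$ independent copies of $\mathbf g_\ell(S)/\mathcal D(S)$ with $S\sim\mathcal D$. This vector has mean squared norm $R_\ell$, so

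$$\mathbb E\big[\|\mathbf e_\ell\|^2\,\big|\,\mathcal T^{(\ell)}\big]\le\frac km\,R_\ell.\tag{2}$$

If $R_\ell=0$ then $\mathbf e_\ell=\mathbf 0$, and we read $0/0$ as $0$. Cauchy–Schwarz gives $\|\sum_\ell\mathbf e_\ell\|^2\le(\sum_\ell R_\ell)(\sum_\ell\|\mathbf e_\ell\|^2/R_\ell)$. Since $R_\ell$ is determined by $\mathcal T^{(\ell)}$, we may divide Equation (2) by it, and so

$$\mathbb E\left[\frac{\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|^2}{\bar R}\right]\le\frac1k\sum_{\ell=1}^k\mathbb E\left[\frac{\|\mathbf e_\ell\|^2}{R_\ell}\right]\le\frac km .$$

By Markov's inequality, the ratio on the left exceeds $\epsilon/n$ with probability at most $kn/(\epsilon m)\le\delta$. $\qquad\blacksquare$

## Appendix B: Proof of the Lower Bound

This appendix is not needed for Theorem 1.

*Proof of Theorem 2.* Put $t=m/k$, $p=2^{1-n}$, $M=2k^2$, and $q=\lceil1/(32\delta)\rceil$. Then $8\le q<1/(16\delta)$.

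**The instance.** Take $v=0$, so that $\boldsymbol\phi=\mathbf 0$. Let $H$ be the first $\lceil n/2\rceil$ players. The set $H$ has $2^{\lfloor n/2\rfloor}\ge k^2/(\sqrt2\,\delta)>qM$ supersets. Mark $qM$ of them and give them labels in $\mathbb Z_q$, using each label $M$ times. Let $\mathcal D$ give probability $1/(2tqM)$ to each marked set and spread the remaining mass evenly over the unmarked sets. A draw is then marked with probability $1/(2t)$.

The learner computes $G_\ell\in\mathbb Z_q$, the negative of the sum of the labels of its marked training draws. Let $U_\ell$ consist of the marked sets with label $G_\ell$ that do not occur in $\mathcal T^{(\ell)}$. The learner returns the function $f^{(\ell)}$ equal to $-1$ on $U_\ell$ and $0$ elsewhere, which has zero training loss.

Let $C_\ell$ count the draws of fold $\ell$ that lie in $U_\ell$. We have $|U_\ell|\le M$ and $\|\mathbf a(S)\|^2=np^2$. Also $a_i(S)=p$ whenever $S$ is marked and $i\in H$. Therefore

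$$R_{\max}\le2tqM^2np^2,\qquad \tilde\phi_i^{(\ell)}=-p|U_\ell|+2qMp\,C_\ell\ge pM(2qC_\ell-1)\quad\text{for }i\in H.\tag{3}$$

**The bad event.** Let $K$ count the folds with exactly one marked draw. Each fold has this property with probability $\frac12(1-\frac1{2t})^{t-1}\ge\frac14$. Thus

$$\tfrac14\le\mathbb E[K/k]\le\tfrac18+\Pr(K\ge k/8).$$

Given which draws are marked, their labels are independent and uniform. If there is at least one, they sum to zero with probability $1/q$. The probability that some marked set is drawn twice is at most

$$\frac{m^2}2\cdot\frac{qM}{(2tqM)^2}=\frac1{16q}.$$

So with probability at least $\frac1{8q}-\frac1{16q}>\delta$, we have $K\ge k/8$, the labels of all marked draws sum to zero, and no marked set repeats.

**The error.** On this event, consider a fold with exactly one marked draw. That draw has label $G_\ell$ and does not occur in $\mathcal T^{(\ell)}$, so $C_\ell=1$ and $R_\ell>0$. Averaging Equation (3) over the folds gives $\tilde\phi_i\ge pM(q/4-1)\ge pMq/8$ for every $i\in H$. Hence

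$$\|\tilde{\boldsymbol\phi}-\boldsymbol\phi\|^2\ge\frac{np^2M^2q^2}{128}\ge\frac q{256\,t}R_{\max}\ge\frac k{2^{13}\delta m}R_{\max}>\frac\epsilon nR_{\max}.\qquad\blacksquare$$
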